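# An 8/5-Approximation for Min Sum Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Min Sum Vertex Cover, the vertices of a graph are ordered so as to minimize the sum, over all edges, of the position of the earlier endpoint. Iwata, Tetali, and Tripathi (2012) treated it as a case of supermodular minimum linear ordering and announced a ratio of 1.79. The best published ratio is 16/9, due to Bansal, Batra, Farhadi, and Tetali (2021), and it equals the integrality gap of the natural linear program. We give a randomized polynomial-time algorithm with expected ratio 8/5 for arbitrary graphs with nonnegative edge weights. The algorithm reduces the problem to instances that tolerate an additive error, and then rounds a constant level of the Lasserre hierarchy with one Gaussian variable per vertex.

## 1 Introduction

An instance of Min Sum Vertex Cover (MSVC) is a graph $G=(V,E)$ on $n$ vertices with weights $w_e\ge0$ of total $W$. Loops are allowed. A linear ordering $\sigma:V\to\{1,\dots,n\}$ covers the edge $e=uv$ at time $\sigma(e)=\min\{\sigma(u),\sigma(v)\}$, and its cost is $\sum_e w_e\sigma(e)$. We write OPT for the least possible cost.

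MSVC is the Minimum Linear Ordering Problem (MLOP) of [8] for the supermodular function that gives the weight of the edges inside a set. Every normalized nonnegative supermodular function of degree two has this form.

### 1.1 Results and Techniques

Our main result strengthens Theorem 2 of [8] and passes the integrality gap of the linear program used there.

**Theorem 1.** *There is a randomized polynomial-time algorithm for MSVC with nonnegative edge weights whose expected cost is at most $\frac85\,\mathrm{OPT}$.*

The exponent of the running time is a large absolute constant. The proof uses the greedy ordering to split the edges into groups that are covered on well-separated time scales. Within a group, few vertices matter, and the following weaker guarantee suffices.

**Theorem 2.** *For every fixed $\eta>0$, there is a randomized polynomial-time algorithm for MSVC with nonnegative edge weights whose expected cost is at most $1.5998\,\mathrm{OPT}+\eta nW$.*

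Here a semidefinite relaxation gives each vertex a random time. We double and delay this time distribution, so that the vertex is certain to be scheduled by some deadline. We then sample the resulting times with correlated Gaussians. Their correlations are those of the original times *truncated at the deadlines*.

The main step is the analysis of a single edge. Roughly, either its endpoints are negatively correlated, or the relaxation spreads out the cover time of the edge, and then the doubling saves enough.

### 1.2 Prior Work

**Min Sum Vertex Cover:** Feige, Lovász, and Tetali [5] gave a factor 2 algorithm, and Barenholz, Feige, and Peleg [4] lowered the factor slightly. The proof of the ratio 1.79 in [8] contains an error, as reported by Bansal, Batra, Farhadi, and Tetali [2]. The latter authors obtained the ratio 16/9 and a matching LP integrality gap. Theirs is the closest earlier result, and it is listed as the best known in [1]. Stanković [13] proved hardness of 1.0748 under the Unique Games Conjecture and gave a ratio of 1.225 for regular graphs.

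**Techniques:** Doubling the fractional solution goes back to [5]. Delaying it by a scale-invariant linear kernel is the method of [2], where a different kernel is followed by independent rounding. Conditioning to remove global correlation is due to Barak, Raghavendra, and Steurer [3] and Raghavendra and Tan [11]. Gaussian thresholds that preserve marginals also come from [11]. Our reduction combines the shifting technique [7], which Sitters [12] applied to latency objectives, with the removal of low-degree vertices as in Manurangsi's kernel for Max $k$-Vertex Cover [9].

### 1.3 Preliminaries

We use Theorem 1 of [8]: the greedy algorithm is a 4-approximation for MLOP with a normalized nonnegative supermodular function, and hence for MSVC.

Let $\Phi$ be the standard normal distribution function. For standard normals $\xi,\xi'$ with correlation $\rho$, put
$$\Gamma_\rho(x,y)=\Pr[\Phi(\xi)<x,\ \Phi(\xi')<y],\qquad D_\rho(x)=\Gamma_\rho(x,x).$$

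**Lemma 1.**

(a) *$\Gamma_\rho(x,y)\le\min\{y,\ D_\rho(\frac{x+y}2)\}$.*

(b) *$\Gamma_\rho$ is nondecreasing in $\rho$, and $|\Gamma_\rho(x,y)-xy|\le\frac{\arcsin|\rho|}{2\pi}$.*

(c) *If $\rho\ge0$, then $D_\rho(x)\le(1-\rho)x^2+\rho x$.*

(d) *If $0\le r<1$ and $\lambda=\sqrt{\frac{1+r}{1-r}}$, then $D_{-r}(x)/x^2$ is nondecreasing, and*
$$2x-1\le D_{-r}(x)\le x^2-\frac{\arcsin r}{2\pi}+(\lambda-1)\left(x-\tfrac12\right)^2.$$

(e) *$D_{-0.6}(x)\le\frac43x^3$ for $x\le\frac12$.*

*Proof.* By continuity we may assume $|\rho|<1$. Let $a=\Phi^{-1}(x)$ and $b=\Phi^{-1}(y)$. Since $\partial_x\Gamma_\rho=\Phi\big((b-\rho a)/\sqrt{1-\rho^2}\big)$, the difference $\partial_x\Gamma_\rho-\partial_y\Gamma_\rho$ has the sign of $y-x$. This gives (a).

By Plackett's identity [10], $\partial_\rho\Gamma_\rho$ is the bivariate normal density at $(a,b)$. This density is at most $1/(2\pi\sqrt{1-\rho^2})$, which gives (b), with equality at $x=y=\frac12$. Part (c) holds because a function of $\xi$ and a function of $\xi'$ have correlation at most $|\rho|$ [6].

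For (d), write $D=D_{-r}$. The lower bound is the union bound. We have $D'(x)=2\Phi(\lambda a)$, so $D'(\frac12)=1$ and $D''\le2\lambda$. Taylor's theorem at $\frac12$ gives the upper bound. On $(0,\frac12]$, the ratio $D'(x)/x=2\Phi(\lambda a)/\Phi(a)$ is nondecreasing because $\Phi$ is log-concave. On $[\frac12,1]$ we have $xD'\ge2x^2\ge2D$. So $D/x^2$ is nondecreasing on both intervals.

For (e), $\lambda=2$, and log-concavity gives $D'(x)=2\Phi(2a)\le4x^2$. ∎

## 2 Reduction to Additive Error

This section derives Theorem 1 from Theorem 2.

### 2.1 Algorithm

Fix a large integer $\kappa$, and let $\varepsilon=1/\kappa$ and $\Lambda=2\kappa^2$. Compute the greedy ordering $\gamma$, and place each edge $e$ in layer $\lfloor\log_\Lambda\gamma(e)\rfloor$. Choose the residue class modulo $\kappa^2$ whose layers have the least greedy cost, and let $E_0$ be the set of their edges. Then $\sum_{e\in E_0}w_e\gamma(e)\le4\varepsilon^2\,\mathrm{OPT}$.

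The maximal runs of remaining layers define groups $E_1,E_2,\dots$. The edges of $E_j$ satisfy $a_j\le\gamma(e)<b_j$, where $a_j,b_j$ are powers of $\Lambda$ with $b_j\le\Lambda^{\kappa^2}a_j$ and $a_{j+1}=\Lambda b_j$. Let $W_j$ be the weight of $E_j$, and skip groups of weight zero. Put $B_j=\kappa b_j$.

The set $C_j$ of the first $b_j$ vertices of $\gamma$ covers $E_j$. Let $U_j$ consist of $C_j$ and all vertices whose weighted degree in $E_j$ is at least
$$\frac{\varepsilon a_jW_j}{B_j(B_j+b_j)}.$$
Then $|U_j|=O_\kappa(a_j)$. Form a graph $G_j$ on $U_j$ from $E_j$ by turning each edge with an endpoint outside $U_j$ into a loop at its other endpoint. Apply Theorem 2 to $G_j$, with a constant $\eta$ such that $\eta|U_j|\le\varepsilon a_j$, to obtain an ordering $\sigma_j$.

Concatenate the first $B_j$ vertices of each $\sigma_j$, in order of $j$. Merge this list with $\gamma$, giving every $\kappa$-th slot to $\gamma$. Delete repeated vertices.

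### 2.2 Analysis

Let $\mathrm{OPT}_j$ be the optimum for the edge set $E_j$. Then $\sum_j\mathrm{OPT}_j\le\mathrm{OPT}$ and $\sum_ja_jW_j\le4\,\mathrm{OPT}$.

Take an optimal ordering for $E_j$, keep its first $B_j$ vertices, append $C_j$, and delete the vertices outside $U_j$. Every edge is now covered by time $B_j+b_j=(1+\varepsilon)B_j$. The edges that lose their covering vertex in the deletion have weight at most $\varepsilon a_jW_j/(B_j+b_j)$. Hence
$$\mathrm{OPT}(G_j)\le(1+\varepsilon)\mathrm{OPT}_j+\varepsilon a_jW_j.$$

In the concatenated list, at most $2\kappa b_{j-1}=\varepsilon a_j$ vertices precede the part taken from $\sigma_j$. So an edge $e\in E_j$ with $\sigma_j(e)\le B_j$ is covered by time $(\sigma_j(e)+\varepsilon a_j)/(1-\varepsilon)$. If $\sigma_j(e)>B_j$, it is covered by time $\kappa\gamma(e)<\sigma_j(e)$. The edges of $E_0$ cost at most $4\varepsilon\,\mathrm{OPT}$.

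The expected total is therefore $(1.5998+O(\varepsilon))\,\mathrm{OPT}$. A large enough constant $\kappa$ proves Theorem 1. ∎

## 3 Min Sum Vertex Cover with Additive Error

### 3.1 Randomized Rounding Algorithm

Fix a large integer $K$ and let $R=K^9$. Instances with $n<K^4$ are solved by enumeration. Give each vertex a variable $T_v$ with values in $\mathcal T=\{n/K,2n/K,\dots,n\}$. We solve the $(R+2)$-round Lasserre relaxation, as defined in [11], of
$$\begin{aligned}\text{Minimize}\quad&\sum_{uv\in E}w_{uv}\min\{T_u,T_v\}\\ \text{subject to}\quad&|\{v:T_v\le t\}|\le t\qquad\forall t\in\mathcal T.\end{aligned}$$
The constraints are imposed in expectation under every conditioning on at most $R$ variables. Rounding the positions of an optimal ordering up to $\mathcal T$ shows that the value of the relaxation is at most $\mathrm{OPT}+nW/K$.

After any such conditioning, the solution provides consistent joint distributions for all pairs $(T_u,T_v)$. For any functions $f_v$, the matrix of covariances of the variables $f_v(T_v)$ is positive semidefinite. Moreover,
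$$\sum_v\Pr[T_v\le t]\le t\qquad\text{for all }t>0.\tag{1}$$

Suppose we condition on $j$ uniformly random vertices, with values sampled from the solution. This preserves the expected objective value. By Lemma 4.5 of [11], for some $j\le R$ the mutual information $I(T_u;T_v)$, averaged over pairs, then has expectation at most $\ln K/(R-1)$. We try every $j$, round as follows, and keep the best ordering.

**Algorithm Description:** For each vertex, define
$$h_v(t)=2\,\mathbb E\min\{T_v,t\}-t .$$
This function is concave and 1-Lipschitz. It equals $t$ near zero and has a unique positive zero $m_v$, the *deadline* of $v$. Set
$$Y_v=\min\{T_v,m_v\},\qquad s_v=\max\{\sqrt{\operatorname{Var}Y_v},\ 0.3\,m_v\}.$$
Then $\mathbb EY_v=m_v/2$ and $s_v\le m_v/2$.

Sample jointly normal standard variables $\xi_v$ with correlations
$$\rho_{uv}=\frac{\operatorname{Cov}(Y_u,Y_v)}{s_us_v}\qquad(u\ne v).$$
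They exist because $s_v^2\ge\operatorname{Var}Y_v$. The ratio $h_v(t)/t$ is nonincreasing, and we let
$$\tau_v=\sup\{t>0:\ h_v(t)/t>\Phi(\xi_v)\}.$$
Output the vertices in increasing order of $\tau_v$. As usual, errors from finite precision are absorbed in $\eta$.

### 3.2 Analysis

Let $\ell(t)=|\{v:\tau_v\le t\}|$ and $\Delta=\sup_{t>0}(\ell(t)-t)_+$. The position of $v$ is at most $\tau_v+\Delta$. So the output costs at most
$$\sum_{uv\in E}w_{uv}\min\{\tau_u,\tau_v\}+W\Delta.\tag{2}$$
Lemmas 2 and 3 control the two terms.

**Lemma 2.** *For the value of $j$ above, $\mathbb E\Delta=O(n/K)$.*

*Proof.* We have $\Pr[\tau_v\le t]\le1-h_v(t)/t=\frac2t\int_0^t\Pr[T_v\le s]\,ds$. So (1) gives $\mathbb E\ell(t)\le t$ for every conditioned solution, and
$$\Delta\le\frac nK+\sum_{t\in\mathcal T}|\ell(t)-\mathbb E\ell(t)|.$$
By Lemma 1(b), $\operatorname{Var}\ell(t)\le n+\sum_{u\ne v}|\rho_{uv}|$. Since $Y_v/m_v\in[0,1]$ and $s_v\ge0.3m_v$, Pinsker's inequality gives $|\rho_{uv}|=O(\sqrt{I(T_u;T_v)})$. Averaging over the conditioning and using Jensen's inequality,
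$$\mathbb E\Delta\le\frac nK+O\Big(Kn\big(n^{-1/2}+(\ln K/R)^{1/4}\big)\Big)=O(n/K).\qquad∎$$

**Lemma 3.** *For every conditioned solution and every edge $uv$,*
$$\mathbb E\min\{\tau_u,\tau_v\}\le1.5998\ \mathbb E\min\{T_u,T_v\}.$$

For a loop, put $c=\mathbb ET_v$. Then $\mathbb E\tau_v\le\int_0^{2c}\frac{2\min\{t,c\}-t}{t}\,dt=2c\ln2$, as required. Section 4 treats the case $u\neq v$. Substituting both lemmas into (2) and taking $K$ large proves Theorem 2.

## 4 The Cost of an Edge

### 4.1 Basic Inequalities

Assume $m:=m_v\le m_u$, and write $\rho=\rho_{uv}$. Let $M=\min\{Y_u,Y_v\}$ and $M'=\max\{Y_u,Y_v\}$. The rounding commutes with rescaling time, so we may assume $\mathbb EM=1$. Since $M\le\min\{T_u,T_v\}$, it suffices to show that
$$C:=\mathbb E\min\{\tau_u,\tau_v\}=\int_0^m\Gamma_\rho\Big(\frac{h_u(t)}t,\frac{h_v(t)}t\Big)dt\le1.5998 .$$

Put $\mu=1/m$. Then $\mu\le\frac12$, because $1=\mathbb EM\le\mathbb EY_v=m/2$. Let $h=(h_u+h_v)/2$. On $[0,m]$ this function is concave and 1-Lipschitz, and
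$$1-h(t)=\mathbb E(M-t)_++\mathbb E(t-M')_+,\qquad 0\le h(t)\le h_0(t):=\min\{t,1\}.$$
By Lemma 1(a), the integrand of $C$ is at most $D_\rho(h(t)/t)$.

For $t\in[0,m]$ we have $(Y_u-t)(Y_v-t)\le(m_u-t)(M-t)_++t(t-M')_+$. Taking expectations,
$$\operatorname{Cov}(Y_u,Y_v)\le\max\{m_u-t,\,t\}\,(1-h(t))-\Big(\frac{m_u}2-t\Big)\Big(\frac m2-t\Big).\tag{3}$$
The case $t=0$, together with $s_us_v\le m\,m_u/4$, gives
$$\rho\le4\mu-1\qquad\text{if }\mu\le\tfrac14.\tag{4}$$

### 4.2 Positive Correlation or an Early Deadline

**Lemma 4.** *If $\rho>0$ or $\mu\ge0.351$, then $C\le1.599$.*

*Proof.* We first show that positive correlation forces $h$ below a line. Suppose $\rho>0$, and put
$$L=\sqrt{2+0.72\rho}-1,\qquad\chi=(1+L)/2.$$
Then $\operatorname{Cov}(Y_u,Y_v)/(m\,m_u)\ge0.09\rho=\chi^2/2-\frac14$. With $s=t/m$ and $\theta=m/m_u$, inequality (3) gives
$$\max\{1-\theta s,\theta s\}\,\mu(1-h(t))\ge\frac{\chi^2}2-\frac14+\Big(\frac12-\theta s\Big)\Big(\frac12-s\Big).$$

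We claim that $\mu(1-h(t))\ge\chi-\frac{1+s}2$. If $\theta s>\frac12$, then $s>\frac12$ and $\mu(1-h(t))\ge\chi^2/2-\frac14\ge\chi-\frac34$, which suffices. If $\theta s\le\frac12$, subtract $(1-\theta s)(\chi-\frac{1+s}2)$ from the right side above. The difference is affine in $\theta$, and it equals $(\chi-1)^2/2$ at $\theta=0$ and $(\chi-1+s)^2/2$ at $\theta=1$. This proves the claim.

Thus $h(t)\le1+(t-Lm)/2$, and $t=0$ shows that $Lm\le2$. Let $z=\min\{(Lm-1)_+,\,m-2\}$ if $\rho>0$, and let $z=0$ otherwise. In both cases $0\le z\le1$ and
$$h(t)\le\min\{h_0(t),\ 1+(t-1-z)/2\}.$$

Put $p=m-1$. The line lies below $h_0$ on $[1-z,1+z]\subseteq[0,p]$. Direct integration shows that it lowers $\int h_0/t$ by
$$\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big]\ge\tfrac12z^2,$$
and that it lowers $\int(h_0/t)^2$ by
$$z-(1-z)\operatorname{artanh}z\ge z^2\Big(1-\frac{z(1-z)}3-\frac{z^3}{5(1+z)}\Big)\ge\frac89z^2.$$
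The last step is equivalent to $10z-6z^3\le5$. Hence
$$\int_0^p\frac ht\,dt\le1+\ln p-\frac{z^2}2,\qquad\int_0^p\frac{h^2}{t^2}\,dt\le2-\frac1p-\frac{8z^2}9.\tag{5}$$

On $[p,m]$, the arguments $x=h_u/t$ and $y=h_v/t$ satisfy $x+y\le2/t$ and $y\le(m-t)/t\le1/t$. So
$$\int_p^my\,dt\le I_1:=m\ln\frac mp-1,\qquad\int_p^mxy\,dt\le I_0:=\frac1p-2+2p\ln\frac mp .$$
Since $\ln(1+1/p)\ge2/(2p+1)$, we have $I_1-I_0\le\frac{p-1}{p(2p+1)}<0.102$. By Lemma 1(a,b), for $\rho\ge0$ the interval $[p,m]$ therefore contributes at most $I_0+0.171\min\{\rho,0.6\}$ to $C$. For every $\rho$ it contributes at most $I_1$.

We use three elementary bounds:
$$\begin{aligned}m\ln m-p\ln p&\le1.683+0.511(m-2.5),\\ 2p\ln(m/p)&\le1.1385+0.1616\,m,\\ \ln p-1+1/p&\le m/4-0.545\qquad(m\ge2.33).\end{aligned}$$
The first two follow from the tangents to concave functions at $m=5/2$ and $m=20/7$. The third holds at $m=2.33$, and its left side has derivative at most $\frac14$.

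*Case 1: $m\le2.33$ or $z=m-2$.* Using $D_\rho(x)\le x$, (5) and $I_1$, we get $C\le m\ln m-p\ln p-z^2/2$. This is at most $1.597$ if $m\le2.33$. If $z=m-2$, it is at most $1.4275+0.511z-z^2/2<1.56$.

*Case 2: $\rho\le0$ and $\mu\ge0.351$.* Using $\Gamma_\rho(x,y)\le xy$, (5) and $I_0$, we get $C\le2p\ln(m/p)\le1.599$.

*Case 3: $\rho>0$, $m>2.33$ and $z=(Lm-1)_+$.* Put $c=\frac89-\frac{7\rho}{18}$. Lemma 1(c) and the bounds above give
$$C\le1.1385-0.545\rho+0.171\min\{\rho,0.6\}+(0.1616+\rho/4)\,m-cz^2.$$

Let $g=0.41+0.254\rho$. We claim that $gL\ge0.1616+\rho/4$. After squaring, this follows from
$$(2+0.72\rho)g^2-(0.5716+0.504\rho)^2\ge0.0094-0.0386\rho+0.0249\rho^2+0.0464\rho^3>0.$$
For the last inequality, substitute $\rho^3\ge0.75\rho^2-0.141\rho$ and check the discriminant.

Since $m\le(1+z)/L$ and $gz-cz^2\le g^2/(4c)$, we obtain
$$C\le1.1385-0.545\rho+0.171\min\{\rho,0.6\}+g+\frac{g^2}{4c}.$$
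The right side is convex on $[0,0.6]$ and on $[0.6,1]$. Its values at $0$, $0.6$ and $1$ are below $1.596$, $1.598$ and $1.581$. ∎

### 4.3 Negative Correlation

From now on, $\rho=-r\le0$ and $\mu\le0.351$. Define
$$d=\tfrac12-\mu,\qquad J=0.603-1.07\mu,\qquad\delta=1-h(1),\qquad\nu=(1-h(m))^2,$$
and let $S(y)=4y^2(1-4y/3)$. The next lemma shows that each of $r$, $\delta$ and $\nu$ yields a saving.

**Lemma 5.** *If $r\ge0.6$, then $C\le1.591$. If $r\le0.6$, then for every $0\le\delta'\le\min\{\delta,\frac14\}$,*
$$C\le2-\mu-Jr-S(\delta')-\nu\mu^2\Big(\frac23+\frac\mu2\Big)\Big(1-\frac{9r}8\Big).$$

*Proof.* Let $r\le0.6$, $D=D_{-r}$ and $\vartheta=\arcsin r$, and let $\lambda$ be as in Lemma 1(d). On $[0.35,0.82]$, define
$$q(x)=\frac{\vartheta/(2\pi)-(\lambda-1)(x-\frac12)^2}{x^2}.$$
Set $q=1.07r$ below this interval and $q=0$ above it. Power series give, for $r\le0.6$,
$$r+\frac{r^3}6\le\vartheta\le r+0.202r^3,\qquad r+\frac{r^2}2+\frac{r^3}2\le\lambda-1\le\vartheta+0.7r^2+\frac{r^3}2.$$
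These bounds imply $1.07r\le q(0.35)\le9r/8$ and
$$\int_{0.35}^{0.82}q\ge0.26063\,\vartheta-0.02804(\lambda-1)\ge r(0.23259-0.01963r+0.02474r^2)\ge0.2286r.$$
Also, $q$ is nonincreasing on $[0.35,0.82]$, because $\vartheta/(2\pi)\ge0.075(\lambda-1)$. Consequently $q\le9r/8$ everywhere, and $\int_\mu^1q\ge Jr$. By Lemma 1(d), $D(x)/x^2\le1-q(x)$ on $(0,1]$.

For the first assertion, monotonicity in $\rho$ gives $C\le1+\int_0^1D_{-0.6}(x)x^{-2}dx$. Use Lemma 1(e) on $[0,\frac14]$ and $q$ on the rest. This gives $C\le2-0.2083-0.0642-0.1371<1.591$.

For the second assertion, the monotonicity of $D(x)/x^2$ gives
$$C\le\int_0^m\frac{h(t)^2}{t^2}\Big(1-q\big(\min\{1,1/t\}\big)\Big)dt.$$
With $h_0$ in place of $h$, this integral is at most $2-\mu-Jr$. We bound the savings from $h\le h_0$ on two disjoint intervals, $[\frac35,\frac53]$ and $[m-1,m]$. Write $\psi(y)=2y-y^2$.

*The first interval.* Pair $t=1+y$ with $1/t$, and put $e_1=1-t\,h(1/t)$ and $e_2=1-h(t)$. Both lie in $[0,1]$. Concavity gives $(1+t)h(1)\ge t\,h(1/t)+h(t)$, so
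$$e_1+e_2\ge2\delta'-(1-\delta')y.$$
After the substitution $t\mapsto1/t$ on the part left of 1, the saving has density
$$\frac{\psi(e_1)}{t^2}+\psi(e_2)\frac{1-q(1/t)}{t^2}.$$
Both weights are at least $2/t-1$; for the second, use $D(x)\ge2x-1$. On $[0,1]$ the function $\psi$ is increasing and concave, with $\psi(0)=0$. So, with $y_0=2\delta'/(1-\delta')\le\frac23$, the saving is at least
$$\int_0^{y_0}\psi\big(2\delta'-(1-\delta')y\big)\frac{1-y}{1+y}\,dy\ \ge\ \frac{4\delta'^2(3-2\delta')}{3(1-\delta')}\cdot\frac{3-7\delta'+3\delta'^2}{3-3\delta'+\delta'^2}\ \ge\ S(\delta').$$
The first inequality is Jensen's inequality for the convex function $\frac{1-y}{1+y}$. The second reduces to $3-13\delta'+13\delta'^2-4\delta'^3\ge0$, which holds on $[0,\frac14]$.

*The second interval.* Put $y_1=1-h(m)=\sqrt\nu$. As $h$ is 1-Lipschitz, $h(m-y_1+y)\le1-y$ for $0\le y\le y_1$. The saving is thus at least $1-9r/8$ times
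$$\int_0^{y_1}\frac{\psi(y)\,dy}{(m-y_1+y)^2}\ge\mu^2y_1^2\Big(1-\frac{y_1}3+\frac{2\mu y_1}3-\frac{\mu y_1^2}6\Big)\ge\nu\mu^2\Big(\frac23+\frac\mu2\Big).$$
Here we used $(m-s)^{-2}\ge\mu^2(1+2\mu s)$. ∎

The three savings cannot all be small.

**Lemma 6.** *Let $\zeta=\max\{d,0.18\}$ and $\alpha=0.41(1-\mu)(1-\nu)+d\nu$. Then*
$$r(\zeta+\mu\delta)\ge2\alpha d-(1+2\alpha)\mu\delta.$$

*Proof.* For $i\in\{u,v\}$ put $\delta_i=(1-h_i(1))/2\ge0$, so that $\delta=\delta_u+\delta_v$. Integrating the definition of $h_i$ gives
$$\operatorname{Var}Y_i=\frac{m_i^2}4-\int_0^{m_i}h_i(t)\,dt.$$
The graph of $h_v$ lies above the triangle with base $[0,m]$ and apex $(1,1-2\delta_v)$. Hence
$$s_v^2\le m^2(\zeta/2+\mu\delta_v).\tag{6}$$

For $u$, put $\omega=\min\{h(m),\frac34\}$. Then $h_u(m)=2h(m)\ge2\omega$, and so $m_u\ge m+2\omega$. Write $k=m/2-1$, $k_u=m_u/2-1$ and $k_1=k+\omega$. The graph of $h_u$ lies above the polygon through $(0,0)$, $(1,1-2\delta_u)$, $(m,2\omega)$ and $(m_u,0)$. Therefore
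$$\operatorname{Var}Y_u\le k_u^2+2(1-\omega)k_u-k_1+m\delta_u\le k_u^2\Big(1+\frac{(1-\omega)^2}{k_1}\Big)+m\delta_u.$$

We claim that
$$1+\frac{(1-\omega)^2}{k_1}\le2\zeta\Big(1+\frac1{k_1}\Big)^2.\tag{7}$$
Note that $2\zeta=k_0/(1+k_0)$, where $k_0=\max\{k,\frac9{16}\}$. If $k_1\le\frac9{16}$, then (7) follows from $2\zeta(1+1/k_1)\ge1$. Otherwise $k_1=k_0+y$ with $0\le y\le\omega$, and replacing $\omega$ by $y$ only increases the left side. After clearing denominators, it remains to check that
$$y\big[(1+k_0)(k_0-1)+k_0y+(1+k_0)(k_0+y)(1-y)\big]\ge0.$$
The bracket is concave in $y$. For $k_0\ge\frac9{16}$ it is positive at $y=0$ and at $y=\frac34$. This proves (7).

Next let
$$\alpha^*=\frac{k_1}{2(1+k_1)}=d+\frac{2\mu^2\omega}{1+2\mu\omega}.$$
We have $\alpha^*\ge d+0.97\mu^2(1-\nu)$. If $\omega=h(m)$, this follows from $1-\nu=\omega(2-\omega)$ and $(1+0.702\omega)(2-\omega)<2.06$. If $\omega=\frac34$, it follows from $2\omega/(1+2\mu\omega)>0.97$. Moreover $d+0.97\mu^2\ge0.41(1-\mu)$, by the discriminant. Hence
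$$\alpha\le\alpha^*\le k_u/m_u.$$

The right side of (7) equals $\zeta/(2\alpha^{*2})$, and $k_u/\alpha\ge m_u\ge m$. It follows that $s_u^2\le(k_u/\alpha)^2(\zeta/2+\mu\delta_u)$. Together with (6), this gives
$$s_us_v\le\frac{k_um}{2\alpha}(\zeta+\mu\delta).$$
Finally, (3) at $t=1$ gives
$$-r\,s_us_v\le(m_u-1)\delta-k_uk\le\frac{k_um}{2\alpha}\big[(1+2\alpha)\mu\delta-2\alpha d\big].$$
The lemma follows from the last two displays. ∎

**Proof of Lemma 3.** By Lemmas 4 and 5, we may assume $\mu\le0.351$ and $\rho=-r$ with $0\le r\le0.6$. Then $\mu\ge0.1$ by (4). Two cases follow directly from Lemma 5.

- If $r\ge0.96-2\mu$, then $C\le1.6-(0.17888-1.2332\mu+2.14\mu^2)\le1.599$.
- If $\delta\ge\frac14$, then $C\le\frac{11}6-\mu-Jr$. This is below $1.594$ when $\mu\ge0.24$. When $\mu<0.24$, the same bound follows from $J\ge0.346$ and (4).

Assume that neither case holds. Put
$$a=\frac{2\alpha d}\zeta,\qquad b=1+2\alpha,\qquad\delta'=\min\Big\{\delta,\frac{a\zeta}{b\mu}\Big\},\qquad x=\frac{\mu\delta'}\zeta.$$
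Lemma 6 and $r\ge0$ give $r\ge(a-bx)/(1+x)\ge(a-bx)(1-x)$. By Lemma 5,
$$C-1.6\le F:=0.4-\mu-\nu Z-J(a-bx)(1-x)-S(\delta'),$$
where $Z=\mu^2(\frac23+\frac\mu2)(2.25\mu-0.08)$.

For fixed $\mu$ and $\delta'$, the expression $F$ is affine in $\nu$. So it suffices to show that $F\le-0.0002$ for $\nu\in\{0,1\}$ and all $\delta'\in[0,\frac14]$. Define
$$P=\mu J(a+b),\qquad Q=3\zeta^2+\mu^2Jb,\qquad H=Ja+\nu Z+\mu-0.4.$$
Then
$$F=-H+\frac P\zeta\,\delta'-\Big(\frac Q{\zeta^2}-3\Big)\delta'^2-S(\delta').$$

For $\nu\in\{0,1\}$, the functions $P,Q,H$ are polynomials in $\mu$ of degree at most four on each side of $\mu=0.32$. They satisfy the following bounds, and the last column follows from the bounds on $P$ and $Q$.

| $\nu$ | range of $\mu$ | $P\le$ | $Q\ge$ | $H\ge$ | $P^2/(4Q)\le$ |
|---|---|---|---|---|---|
| 0 | [0.1, 0.3] | 0.1871 | 0.1599 | 0.0550 | 0.0548 |
| 0 | [0.3, 0.32] | 0.1818 | 0.1387 | 0.0618 | 0.0596 |
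| 0 | [0.32, 0.335] | 0.1764 | 0.1387 | 0.0572 | 0.0561 |
| 0 | [0.335, 0.351] | 0.1676 | 0.1396 | 0.0511 | 0.0504 |
| 1 | [0.1, 0.27] | 0.1717 | 0.1921 | 0.0407 | 0.0384 |
| 1 | [0.27, 0.3] | 0.1629 | 0.1555 | 0.0453 | 0.0427 |
| 1 | [0.3, 0.351] | 0.1523 | 0.1334 | 0.0565 | 0.0435 |

The relevant extrema occur at the ends of the ranges or at $\mu=0.32$, with four exceptions.

- For $\nu=0$ and $\mu\le0.32$, the function $P=\mu J(2.64-1.64\mu)$ has its maximum near $\mu=0.253$. The function $H=0.09446-0.37186\mu+0.8774\mu^2$ has its minimum near $\mu=0.212$.
- For $\nu=1$ and $\mu\le0.32$, the function $P=\mu J(3-4\mu)$ has its maximum near $\mu=0.212$. The convex function $H=0.203-1.276\mu+2.14\mu^2+Z$ has its minimum near $\mu=0.234$.

On $[0,\frac3{16}]$ we have $S(\delta')\ge3\delta'^2$. Completing the square and using the table,
$$F\le-H+\frac{P^2}{4Q}\le-0.0002 .$$

It remains to treat $[\frac3{16},\frac14]$. We have $Q/\zeta\ge0.63$: use $Q\ge3\zeta^2$ if $\zeta\ge0.21$, and the table otherwise. So $\delta^*:=P\zeta/(2Q)\le0.15$. On this interval $S'\ge\frac{15}{16}$, and hence
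$$\frac{\partial F}{\partial\delta'}=2\Big(\frac Q{\zeta^2}-3\Big)(\delta^*-\delta')+6\delta^*-S'(\delta')<0.$$
Thus $F\le-0.0002$ throughout, and $C\le1.5998$. This completes the proof of Lemma 3, and with it the proofs of Theorems 1 and 2. ∎
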